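# Sampling from PSD Models with Product Features in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive semi-definite (PSD) model writes a density in dimension $d$ as a sum of $r$ squares of linear combinations of $m$ features. Evaluating it takes about $m(d+r)$ operations, while the sampler of Marteau-Ferey, Bach and Rudi takes order $m^2d^2$ per sample. We show that sampling is almost as cheap as evaluation when the features are products of univariate Gaussians, or of univariate piecewise polynomials of polylogarithmic complexity. For every fixed $\gamma>0$, a sample with total variation error $\delta$ can be drawn without preprocessing in an expected $m^{1+\gamma}(d+r)$ real arithmetic operations, up to polylogarithmic factors. These factors involve $d$, $1/\delta$, the amount of cancellation in the model and, for Gaussians, the ratio of its length scales. Order $md$ operations are necessary. The same algorithm estimates the normalizing constant to relative error $\epsilon$, at about $\epsilon^{-2}$ times this cost.

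## 1 Introduction

PSD models [18, 22], like the closely related squared mixtures [17], allow coefficients of both signs while remaining non-negative. Cancellation between features makes them concise. It also removes the latent label that makes an ordinary mixture easy to sample.

Marteau-Ferey, Bach and Rudi [19] proposed to sample from a general density by fitting a Gaussian PSD model and then sampling from the fit. Their sampler halves a box one coordinate at a time, and each halving requires $m^2$ integrals in dimension $d$. A sample therefore costs $m^2d^2$ operations, up to logarithms. They close their paper by proposing to scale this step up.

The other methods that we know are quadratic in $m$ or in $d$, or polynomial in a parameter that can be much larger than both.

- Exact sampling from Khatri–Rao products is quadratic in $m$ [7].
- One can propose from the mixture obtained by dropping the cross terms, as is done for superpositions of Gaussian states [15]. Rejection from this mixture takes a number of trials equal to the cancellation factor $\kappa$ of Section 2.
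- The Gaussian sketches of Phillips and Tai [20] estimate normalizing constants, at a cost that grows polynomially with the radius of the set of centers.
- The closest work is that of Woodruff and Zandieh [24], which builds on the tensor sketch of Ahle et al. [1]. On finite alphabets, they estimate norms in time $\widetilde O(md^2)$ plus the input size, with no dependence on $\kappa$. They use these estimates to sample with probabilities that are at least a quarter of the target ones. The factor $d^2$ arises because $d$ successive sketches each need dimension of order $d$.

We obtain a cost that is almost linear in $m$ and $d$ together. Our contributions are the following.

(1) In Section 3, we estimate the norm of a sum of $m$ product vectors with sparse factors in almost linear time. The estimate is rough: it has a subpolynomial multiplicative error and a small additive error. The key step is an inequality showing that this norm can be measured locally, even in the presence of cancellation.

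(2) In Section 4, we turn rough estimates into accurate samples. All $d$ coordinates of a box are halved at once, in polylogarithmically many steps. For piecewise polynomial or Gaussian product features, this gives a sampler and an integrator whose cost is almost that of one evaluation. The dependence on $\kappa$ and on the sampling accuracy is polylogarithmic (Theorems 2 and 3, Corollary 1). We also show that order $md$ operations are necessary.

For rank-one Gaussian PSD models, the cost per sample thus drops from $m^2d^2$ to $m^{1+\gamma}d$, up to polylogarithmic factors. The results are asymptotic. The hidden factors are large, and we report no experiments.

## 2 Background on PSD models with product features

After rescaling, the box of interest is $Q=[0,1)^d$. We consider

$$f(x)=\Big\|\sum_{i=1}^m b_i\,\phi_i(x)\Big\|^2,\qquad \phi_i(x)=\prod_{k=1}^d\phi_{ik}(x_k),\tag{1}$$

where $m\ge2$, $b_i\in\mathbb C^r$, and each $\phi_{ik}$ has norm one in $L^2([0,1))$. This is the PSD model with matrix $A_{ij}=\langle b_i,b_j\rangle$, given in factored form. We write $Z=\int_Q f$, assume $Z>0$, and wish to sample from $p=f/Z$.

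**Assumption 1.** Each $\phi_{ik}$ is given as a complex piecewise polynomial of degree less than $\sigma$. It has at most $\sigma$ breakpoints, all of them multiples of $2^{-\sigma}$.

Gaussian factors can be approximated in this way with a logarithmic $\sigma$ (Appendix D).

### 2.1 Main properties

**The integral is a norm.** We have $Z=\|\psi\|^2$, where $\psi=\sum_i b_i\otimes\phi_{i1}\otimes\dots\otimes\phi_{id}$. Multiplying $f$ by a product of non-negative univariate functions preserves this form.

**Domination by a mixture.** Set

$$S=\sum_i\|b_i\|,\qquad q=\sum_i\frac{\|b_i\|}{S}\,|\phi_i|^2,\qquad \kappa=\frac{S^2}{Z}\ge1 .$$

Then $q$ is a mixture of product densities, and $f\le S^2q$ by the Cauchy–Schwarz inequality. We call $\kappa$ the *cancellation factor*. When $r=1$, errors of size $1/\kappa$ in the integrals $\langle\phi_i,\phi_j\rangle$ can change the computed value of $Z$ by $Z$ itself. So $\log\kappa$ also measures the precision that the closed-form integration of [19] requires.

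**Conventions.** We count real arithmetic operations, comparisons, calls to elementary functions and to erf, and draws of uniform or Gaussian variables. The total variation distance $d_{TV}$ is the largest difference between the probabilities of an event. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. For $L\ge2$, let

$$\Lambda(L)=L\exp\sqrt{\log m\cdot\log L}.$$

For every $\gamma>0$ we have $\Lambda(L)^C\le m^\gamma L^{C+C^2/(4\gamma)}$. Moreover, $\Lambda(L)=m^{o(1)}$ whenever $L=m^{o(1)}$.

## 3 A rough integration algorithm

Let $\mathcal H_1,\dots,\mathcal H_d$ be finite-dimensional complex Hilbert spaces with fixed orthonormal bases. In this section the input is

$$\psi=\sum_{i=1}^m b_i\otimes u_i,\qquad u_i=u_{i1}\otimes\dots\otimes u_{id},\qquad \sum_i\|b_i\|\le1,\tag{2}$$

where each $u_{ik}\in\mathcal H_k$ is a unit vector given by its at most $\sigma$ non-zero coordinates. Operators on one factor are extended by the identity on the others. Define

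$$E_{ik}=I-u_{ik}u_{ik}^*,\qquad \mathsf N_i=\sum_kE_{ik},\qquad \Delta(i,j)^2=\sum_k\big(1-|\langle u_{ik},u_{jk}\rangle|^2\big).$$

The operator $\mathsf N_i$ counts the coordinates in which a vector is *excited*, that is, orthogonal to the corresponding factor of $u_i$.

If all the $u_i$ are close to one $u_c$, then $\psi$ essentially has few excitations relative to $u_c$. When the coordinates are hashed into a small number of buckets, these excitations rarely collide. We can then sketch a tensor with one mode per bucket, instead of $d$ modes.

In general the $u_i$ are spread out, and splitting the sum (2) into clusters would destroy its cancellations. We instead apply the *windows* $W_c=e^{-\mathsf N_c/n_c}$ to the whole of $\psi$. A window is linear, so it respects cancellation. It also maps product vectors to product vectors, and nearly annihilates the terms that are far from $u_c$.

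> **Algorithm 1.** RoughNorm$(\psi,\xi)$
>
> 1. Set $\ell=\lceil C_1\log(8md\sigma/\xi)\rceil$, where $C_1$ is a large absolute constant.
> 2. Build centers $c$, widths $n_c$ and lists $I_c$ of nearby terms (Lemma 2).
> 3. Assign each coordinate, independently and uniformly, to one of $B=\lceil100\ell^2\max_cn_c^2\rceil$ buckets.
> 4. For each center $c$, draw a sketch $\mathsf S_c$ for tensors with $B$ modes (Lemma 4).
> 5. Return $\xi+\sum_c\big\|\sum_{i\in I_c}b_i\otimes \mathsf S_c\Pi_cW_c^{1/2}u_i\big\|^2$.

**Details for Algorithm 1.** The operator $\Pi_c$ is the orthogonal projection onto the vectors that have at most one excitation in each bucket, relative to $u_c$. If step 2 exceeds the time bound of Lemma 2, the algorithm stops and returns $\xi$.

**Guarantees.** The following theorem is proved in Appendix A.

**Theorem 1 (Rough norm).** *Let $\psi$ be as in (2), let $\xi\in(0,1]$, and let $L=\log(8md\sigma/\xi)$. There is a number $\Gamma\le\Lambda(L)^C$, known in advance, such that with probability at least $0.9$ the output of Algorithm 1 is within a factor $\Gamma$ of $\|\psi\|^2+\xi$. The expected number of operations is at most $m(d+r)(\sigma\Lambda(L))^C$.*

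## 4 A sampling algorithm

Fix $\xi\in(0,1]$ and let

$$R(x)=\xi+\frac{f(x)}{S^2q(x)}\in[\xi,2],\qquad R_0=\int Rq=\xi+\frac1\kappa .$$

The density $Rq/R_0$ is a mixture of $p$ and $q$, and it is within $\xi\kappa$ of $p$ in total variation. We reach it by reweighting a process that gradually reveals a sample of $q$.

### 4.1 Halving all coordinates at once

Let $X\sim q$. We reveal $X$ in $n$ rounds. At the start of a round, a dyadic cube containing $X$ is known. Let $s=s(X)\in\{\pm1\}^d$ indicate which of its $2^d$ children contains $X$. We observe

$$Y_t=ts+\mathsf B_t$$

at times $0=t_0<t_1<\dots<t_*$, where $\mathsf B$ is a new standard Brownian motion. We then observe $s$ itself, which ends the round. After the last round we observe $X$.

Each round is an instance of Eldan's stochastic localization [13, 12], which Anari et al. [4] used to sample on the discrete cube.

Let $\omega_j$ be the list of the first $j$ observations, for $0\le j\le T$. We call $(\omega_j)$ the *reference chain* and set $R(\omega_j)=\mathbb E[R(X)\mid\omega_j]$. This is a martingale that starts at $R_0$ and ends at $R(X)$. The next proposition, proved in Appendix B, shows that few steps are needed to keep it from jumping upwards. Li, Cai and Wei [16] obtained a related dimension-free bound for diffusion samplers of approximate Gaussian mixtures.

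**Proposition 1 (Reference chain).** *Suppose that Assumption 1 holds, and let $\ell\ge\max(6,\log(2md/\xi))$ be an integer. One can choose $n$ and the observation times so that $T=O((\sigma+\ell)\ell^5)$ and the following hold.*

*(a) For every $j<T$, $\ \mathbb P\big(R(\omega_{j+1})>3R(\omega_j)\big)\le3e^{-\ell}$.*

*(b) A transition can be simulated in an expected $md(\sigma\ell)^{O(1)}$ operations.*

*(c) For $j<T$, $R(\omega_j)=\xi+\|\psi_{\omega_j}\|^2$, where $\psi_{\omega_j}$ has the form (2) with sparsity $(\sigma\ell)^{O(1)}$. This vector can be written down in $m(d+r)(\sigma\ell)^{O(1)}$ operations.*

### 4.2 From rough integrals to accurate samples

We run $P$ weighted copies of the reference chain, and use Algorithm 1 only to decide which copies to duplicate. Its errors then affect the variance but not the mean. This is an auxiliary particle filter [21, 11]. The principle that rough counting suffices for accurate sampling is due to Sinclair and Jerrum [23].

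> **Algorithm 2.**
>
> **function** Run
> 1. Start $P$ particles $\omega^a$ at the empty list, with weights $w^a=1/P$.
> 2. Repeat $T$ times:
>    - Compute an estimate $\widehat R^a$ of each $R(\omega^a)$, and set $H=\sum_aw^a\widehat R^a$.
>    - Replace the particles by $P$ independent new ones. Each picks a parent $a$ with probability $w^a\widehat R^a/H$, makes one transition from $\omega^a$, and receives the weight $H/(P\widehat R^a)$.
> 3. Let $x^a$ be the final points, and set $U=\sum_aw^aR(x^a)$.
> 4. Return $U$ and one point $x^a$, chosen with probability $w^aR(x^a)/U$.
>
> **function** Sample
> 1. Call Run once and set $\overline U=4U$.
> 2. Call Run again, and output its point with probability $\min(1,U/\overline U)$.
> 3. Repeat step 2 until a point is output. After $\lceil8\log(4/\delta)\rceil$ failures, output any point.

**Details for Algorithm 2.** The estimate $\widehat R^a$ is the median of $O(\ell)$ independent calls to Algorithm 1, clipped to $[\xi,2]$. The final values $R(x^a)$ are computed exactly, by evaluating $f$ and $q$. The parameters $\xi$, $\ell$ and $P$ are set in Appendix C, which proves the next two theorems.

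**Theorem 2 (Sampling).** *Let the model (1) satisfy Assumption 1. Let $\delta\in(0,1)$ and $\bar\kappa\ge\kappa$ be given, and set $L=\log(8md\sigma\bar\kappa/\delta)$. The function* Sample *returns a point whose law is within $\delta$ of $p$ in total variation. Its expected number of operations is at most*

$$m(d+r)\,(\sigma\Lambda(L))^C .$$

**Theorem 3 (Integration).** *Let the model (1) satisfy Assumption 1. Let $\epsilon,\xi,\delta\in(0,1)$, and set $L=\log(8md\sigma/(\epsilon\xi\delta))$. One call to* Run *gives an unbiased estimate $\widehat Z=S^2(U-\xi)$ of $Z$ such that*

$$|\widehat Z-Z|\le\epsilon\,(Z+\xi S^2)$$

*with probability at least $1-\delta$. Its expected number of operations is at most $\epsilon^{-2}m(d+r)(\sigma\Lambda(L))^C$.*

For $\xi\le1/\kappa$, the relative error in Theorem 3 is at most $2\epsilon$. Bravyi and Gosset [9] achieved a similar reduction from quadratic to linear cost for the norm of a sum of stabilizer states, by a different method.

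The following corollary, proved in Appendix D, covers the models of [19]. It also allows each feature to have its own diagonal covariance.

**Corollary 1 (Gaussian PSD models).** *Let $Q$ be a bounded box or $\mathbb R^d$, and let $\phi_i(x)\propto\exp(-\sum_k\eta_{ik}(x_k-x_{ik})^2)$, normalized in $L^2(Q)$, with $0<\eta_{\min}\le\eta_{ik}\le\eta_{\max}$. Let $\mathrm{diam}$ be the diameter of the set of centers, together with $Q$ when $Q$ is bounded. Given $\bar\kappa\ge\kappa$ and $\delta\in(0,1)$, set*

$$D=2+\eta_{\max}\big(\mathrm{diam}^2+\eta_{\min}^{-1}\big),\qquad L=\log(8mdD\bar\kappa/\delta).$$

*One can sample from $p$ with total variation error $\delta$ in an expected $m(d+r)\Lambda(L)^C$ operations.*

### 4.3 Discussion

**Unknown cancellation.** The bound $\bar\kappa$ in Theorem 2 can be computed. For $j=1,2,\dots$, apply Theorem 3 with $\epsilon=1/4$, $\xi=2^{-2^j}$ and failure probability $2^{-j}\delta$. Stop as soon as $U\ge4\xi$. With probability $1-\delta$, this happens only when $\xi\le1/\kappa$, and at the latest when $\xi\le1/(5\kappa)$. Then $\bar\kappa=1/\xi$ lies between $\kappa$ and $25\kappa^2$.

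**Many samples and large rank.** Independent calls with error $\delta/N$ give $N$ i.i.d. samples whose joint law is within $\delta$ of $p^{\otimes N}$. When $r$ is large, one can view $f$ as a mixture of $r$ rank-one models and compute their masses once from the Gram matrix. Components of relative mass below $\delta/r$ can be dropped, at an additional error $\delta$. The others have cancellation factor at most $r\kappa/\delta$. Each sample then has the cost of the rank-one case.

**Discrete models.** Step functions satisfy Assumption 1. Theorems 2 and 3 therefore apply to any sum of $m$ rank-one tensors with $d$ modes of size at most $\sigma$. An example is the measurement distribution of a superposition of $m$ product states of $d$ qubits.

**Optimality.** The next proposition is proved in Appendix D. Its first part shows that the exponents of $m$ and $d$ in Corollary 1 cannot be lowered. Its second part, in the spirit of [6], explains why we avoid computing integrals to high precision.

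**Proposition 2 (Lower bounds).**

*(a) Let $m$ be even and $d\ge2$. Suppose that an algorithm samples with error $1/10$ from every rank-one Gaussian PSD model on $\mathbb R^d$ with $\kappa\le m^2$ and $D\le C\log d$. On some such model, it reads at least $md/250$ coordinates of the centers in expectation.*

*(b) Assume that, for all $\gamma>0$, no randomized word-RAM algorithm detects an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{\lceil\log^2n\rceil}$ in time $O(n^{2-\gamma})$. Then no such algorithm computes $Z$ to relative error $\epsilon$ in time $m^{2-\gamma}\mathrm{poly}(d,\log(1/\epsilon))$, even when $r=\sigma=1$ and $\kappa\le m$.*

## 5 Extensions and future work

For the product features considered here, sampling from a PSD model costs almost the same as evaluating it, as long as $\log(\kappa/\delta)$ is subpolynomial. We do not know whether the factor $m^{o(1)}$ can be made polylogarithmic, or whether the dependence on $\kappa$ can be removed. We have not analyzed rounding errors.

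Our lower bound concerns one sample without preprocessing, so a smaller amortized cost is not excluded. Gaussian features with different non-diagonal covariances do not have a common product structure, and our method does not cover them.

## Organization of the appendices

- **A** shows that the norm of a sum of product vectors can be measured locally, and proves Theorem 1.
- **B** studies the reference chain and proves Proposition 1.
- **C** studies the particle system and proves Theorems 2 and 3.
- **D** proves Corollary 1 and Proposition 2.

## A Localizing a sum of product vectors

In this appendix $\ell=\lceil C_1L\rceil$, with $L$ as in Theorem 1.

### A.1 Comparing excitation numbers

**Lemma 1.** *Let $0\le\lambda\le1$ and $\Delta=\Delta(i,j)$. Then*

*(a) $e^{\lambda\mathsf N_j}\preceq e^{4\lambda(\Delta^2+\mathsf N_i)}$;*

*(b) $e^{-\lambda\mathsf N_j}\preceq e^{-\lambda\Delta^2/4+2\lambda\mathsf N_i}$;*

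*(c) $\|e^{-\lambda\mathsf N_i/2}e^{-\lambda\mathsf N_j/2}\|\le e^{-\lambda\Delta^2/8}$.*

*Proof.* Fix a coordinate $k$. Write $E=E_{ik}$, $E'=E_{jk}$ and $\theta=1-|\langle u_{ik},u_{jk}\rangle|^2$. A computation in the span of the two vectors gives $\|E-E'\|=\sqrt\theta$ and $E+E'\succeq(1-\sqrt{1-\theta})I$. Hence

$$E'\preceq2E+2\theta I,\qquad E+E'\succeq\tfrac\theta2I .$$

Inequalities between positive operators are preserved by tensor products, and operator norms multiply. It therefore suffices to treat this one coordinate.

For (a), let $\alpha=e^\lambda-1\le2\lambda$. Then

$$e^{\lambda E'}=I+\alpha E'\preceq(1+2\alpha\theta)(I+2\alpha E)\preceq e^{4\lambda(\theta+E)}.$$

For (b), let $\alpha=1-e^{-\lambda}\in[\lambda/2,\lambda]$. Then

$$e^{-\lambda E'}=I-\alpha E'\preceq(1-\tfrac{\alpha\theta}2)I+\alpha E\preceq(1-\tfrac{\alpha\theta}2)(I+2\alpha E)\preceq e^{-\lambda\theta/4+2\lambda E}.$$

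For (c), we use the inequality $\|F^{1/2}G^{1/2}\|\le\frac12\|F+G\|$ for $F,G\succeq0$ [8]. With the same $\alpha$ as in (b), it bounds the norm by $\|I-\frac\alpha2(E+E')\|\le1-\alpha\theta/4\le e^{-\lambda\theta/8}$. ∎

### A.2 A cover with little overlap

Set $J=\lceil\sqrt{\log m/\log\ell}\,\rceil$ and $K=J\ell\,m^{1/J}$. Both $K$ and $\ell^J$ are at most $\Lambda(L)^C$. The next lemma combines ball growing [5] with locality-sensitive hashing [10].

**Lemma 2.** *With probability at least $0.99$, one can find in $md(\sigma K)^{O(1)}$ operations a set of centers $c\in\{1,\dots,m\}$, widths $n_c$ and lists $I_c$ with the following properties.*

*(a) The widths take at most $J$ values, all between $256K\ell^2$ and $K(16\ell^2)^{6J}$.*

*(b) Every $i$ satisfies $\Delta(i,c)^2\le n_c/16$ for some center $c$.*

*(c) The list $I_c$ contains every $i$ with $\Delta(i,c)^2\le\ell n_c$, and every $i$ belongs to at most $K$ lists.*

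*Proof.* We have $\Delta(i,i')=\|z_i-z_{i'}\|$, where $z_i=2^{-1/2}(u_{ik}u_{ik}^*)_{k\le d}$ is viewed as a real vector with $O(d\sigma^2)$ non-zero entries. Let $\rho_j=\sqrt K(16\ell^2)^j$ for $0\le j\le3J$.

**1. Approximate balls.** At level $j$, a hash function is $i\mapsto\lfloor\langle g,z_i\rangle/(2\ell\rho_j)+u\rfloor$, where $g$ is standard Gaussian and $u$ is uniform on $[0,1]$. Partition the indices according to the values of $\ell$ independent hash functions, and draw $\ell$ independent such partitions. Only the entries of $g$ that are used need to be drawn, and the floors can be computed by bisection.

A pair at distance at most $\rho_j$ is separated by one hash function with probability at most $1/(2\ell)$. It is therefore separated in all the partitions with probability at most $2^{-\ell}$. A pair at distance more than $4\ell\rho_j$ collides under one hash function with probability at most $1/2$. It therefore shares a cell in some partition with probability at most $\ell2^{-\ell}$.

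Let $G_j(i)$ be the union of the $\ell$ cells that contain $i$, and let $\nu_j(i)$ be the sum of their sizes. By a union bound, with probability $0.99$ we have, for all $i$ and $j$,

$$\mathrm{Ball}(i,\rho_j)\subseteq G_j(i)\subseteq\mathrm{Ball}(i,4\ell\rho_j),\qquad |G_j(i)|\le\nu_j(i)\le\ell|G_j(i)| .$$

**2. Centers.** Since $\ell\le\nu_j(i)\le\ell m$, we can assign to every $i$ a level $j\in\{0,3,\dots,3J-3\}$ such that $\nu_{j+3}(i)\le m^{1/J}\nu_j(i)$.

Treat each level $j$ separately. As long as some index $c$ of level $j$ is unmarked, make it a center and mark the indices of level $j$ in $G_{j+1}(c)$. Set

$$n_c=(16\ell\rho_{j+1})^2,\qquad I_c=G_{j+2}(c).$$

Properties (a) and (b) follow. So does the first half of (c), since $\rho_{j+2}^2=\ell^2n_c$.

**3. Overlap.** Fix $i$, and let $\mathcal A$ be the set of centers of level $j$ whose lists contain $i$. Let $c_0\in\mathcal A$ minimize $\nu_j$. Centers of level $j$ are more than $\rho_{j+1}\ge8\ell\rho_j$ apart, so the sets $G_j(c)$ with $c\in\mathcal A$ are disjoint. They all lie in $\mathrm{Ball}(c_0,12\ell\rho_{j+2})\subseteq G_{j+3}(c_0)$. Thus

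$$|\mathcal A|\,\nu_j(c_0)/\ell\le\nu_{j+3}(c_0)\le m^{1/J}\nu_j(c_0).$$

Summing over the $J$ levels completes (c).

The cells and their sizes are found by sorting. Since $G_{j+1}(c)\subseteq I_c$, marking and listing take $O(\ell\sum_c|I_c|)=O(\ell Km)$ steps. ∎

### A.3 The windows capture the norm

**Lemma 3 (Localization).** *Take a cover as in Lemma 2, and let $W=\sum_cW_c$. Then every $\psi$ of the form (2) satisfies*

$$\frac{\|\psi\|^2-\xi}{2\ell}\le\langle\psi,W\psi\rangle\le2K^2\|\psi\|^2 .$$

*Proof.* **1. Upper bound.** Consider the centers of one given width. The sum of their windows has the same norm as the block operator $(W_c^{1/2}W_{c'}^{1/2})_{c,c'}$. By the Schur test, this norm is at most $\max_c\sum_{c'}\|W_c^{1/2}W_{c'}^{1/2}\|$. By Lemmas 1(c) and 2(c), this is at most $K+me^{-\ell/8}\le2K$. There are at most $J\le K$ widths.

**2. Removing the windows one at a time.** This step adapts the proof of the quantum union bound [14]. Since $0\preceq W_c\preceq I$, the row operator $\big(W_c^{1/2},(I-W_c)^{1/2}\big)$ has norm one. For every $v$, it follows that

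$$\|\psi-(I-W_c)v\|^2=\|W_c\psi+(I-W_c)(\psi-v)\|^2\le\langle\psi,W_c\psi\rangle+\|\psi-v\|^2 .$$

Let $F=\prod_c(I-W_c)^\ell$, with the centers in any fixed order. Applying the inequality to each factor in turn gives

$$\|\psi-F\psi\|^2\le\ell\,\langle\psi,W\psi\rangle .$$

We will show that

$$\|Fu_i\|\le3m\ell e^{-\ell/4}\quad\text{for every }i.\tag{3}$$

Since $\sum_i\|b_i\|\le1$, the same bound then holds for $\|F\psi\|$. Hence $\|\psi\|^2\le2\ell\langle\psi,W\psi\rangle+18m^2\ell^2e^{-\ell/2}$, and the last term is at most $\xi$ when $C_1$ is large.

**3. The effect of one window.** Fix $i$, and let $V_t$ be the spectral subspace $\{\mathsf N_i\le t\}$. Then $u_i\in V_0$. Each $E_{ck}$ acts on one coordinate, so $\mathsf N_cV_t\subseteq V_{t+1}$. Let $v\in V_t$ with $\|v\|\le1$ and $t\le16K\ell^2$. By Lemma 2(a), $t\le n_c/16$ for every center $c$. We need three estimates.

(i) Suppose that $\Delta(i,c)^2>\ell n_c$. Lemma 1(b) with $\lambda=2/n_c$ gives $\|W_cv\|^2\le e^{-\ell/2+1/4}$. So $(I-W_c)v$ is within $2e^{-\ell/4}$ of $V_t$.

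(ii) Suppose that $\Delta(i,c)^2\le\ell n_c$. For $x\ge0$, the Taylor polynomial of $e^{-x}$ of degree $13\ell-1$ has error at most $x^{13\ell}/(13\ell)!\le2^{-13\ell}e^{2x}$. Lemma 1(a) with $\lambda=4/n_c$ gives $\|e^{2\mathsf N_c/n_c}v\|\le e^{8\ell+1/2}$. So $(I-W_c)v$ is within $2^{-13\ell}e^{8\ell+1/2}\le2e^{-\ell/4}$ of $V_{t+13\ell}$.

(iii) Suppose that $\Delta(i,c)^2\le n_c/16$. We have $1-e^{-x}\le x\le e^{x-1}$. Lemma 1(a) with $\lambda=2\ell/n_c$ gives

$$\|(I-W_c)^\ell v\|^2\le e^{-2\ell}\langle v,e^{2\ell\mathsf N_c/n_c}v\rangle\le e^{-2\ell}e^{\ell}=e^{-\ell}.$$

**4. Proof of (3).** Let $c_*$ be a center given by Lemma 2(b). Apply to $u_i$ the factors of $F$ that act before those of $c_*$. After each factor, project orthogonally onto the space named in (i) or (ii).

By Lemma 2(c), case (ii) occurs at most $K\ell$ times, so $t$ never exceeds $13K\ell^2$. All these maps are contractions. The projections therefore cause a total error of at most $2m\ell e^{-\ell/4}$. By (iii), the factors of $c_*$ reduce the projected vector to norm at most $e^{-\ell/2}$. The remaining factors are contractions, and (3) follows. ∎

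### A.4 Proof of Theorem 1

We use a simple version of the recursive sketch of [1].

**Lemma 4.** *There is a random linear map $\mathsf S$ from tensors with $B$ modes to $\mathbb C^M$, where $M=3000B$, with the following properties. It can be applied to $v_1\otimes\dots\otimes v_B$ in $B^{O(1)}$ operations per non-zero entry of the factors. For every $\mathbb C^r$-valued tensor $y$, the variable $\|\mathsf Sy\|^2$ has mean $\|y\|^2$ and standard deviation at most $\|y\|^2/30$.*

*Proof.* Let $z_0\in\mathbb C^M$ be a fixed unit vector. For $\beta=1,\dots,B$, set

$$(z_\beta)_a=M^{-1/2}\,(g_{\beta a}^\top z_{\beta-1})(h_{\beta a}^\top v_\beta),\qquad a=1,\dots,M,$$

where the $g_{\beta a}$ and $h_{\beta a}$ are independent standard complex Gaussian vectors. The map $v_1\otimes\dots\otimes v_B\mapsto z_B$ extends to a linear map $\mathsf S$.

Each stage turns a tensor $y'$ into one whose squared norm is an average of $M$ i.i.d. terms of mean $\|y'\|^2$. Every matrix $G$ satisfies $\mathbb E\|Gg\|^4\le2\|G\|_F^4$. Applying this twice bounds the second moment of each term by $4\|y'\|^4$. A stage therefore preserves the mean of the squared norm and multiplies its second moment by at most $1+3/M$. Finally, $(1+3/M)^B-1\le1/900$. ∎

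**Accuracy.** Assume that Lemma 2 succeeds, and let

$$\mathcal E=\langle\psi,W\psi\rangle,\qquad\mathcal E'=\sum_c\|\Pi_cW_c^{1/2}\psi\|^2,\qquad\mathcal E''=\sum_c\Big\|\sum_{i\in I_c}b_i\otimes\Pi_cW_c^{1/2}u_i\Big\|^2 .$$

Consider a joint eigenspace of the projections $E_{ck}$ with $t$ excited coordinates. On it, $\Pi_c$ is the identity unless two of these coordinates share a bucket. As in color-coding [2], this has probability at most $t^2/(2B)$, which is at most $1/200$ if $t\le\ell n_c$. If $t>\ell n_c$, then $W_c\le e^{-\ell}$ on this eigenspace. Hence $\mathcal E'\le\mathcal E$ and

$$\mathbb E[\mathcal E-\mathcal E']\le\mathcal E/200+me^{-\ell}.$$

By Markov's inequality, $\mathcal E'\ge\mathcal E/2-100me^{-\ell}$ with probability at least $0.99$.

For $i\notin I_c$, Lemma 1(b) gives $\|W_c^{1/2}u_i\|\le e^{-\ell/8}$. Therefore $|\mathcal E''-\mathcal E'|\le2me^{-\ell/8}$. For large $C_1$, we obtain

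$$\mathcal E/2-\xi/2\le\mathcal E''\le\mathcal E+\xi/2 .$$

By Lemma 4, the sum computed in step 5 has mean $\mathcal E''$ and standard deviation at most $\mathcal E''/30$. By Chebyshev's inequality, it is within a factor $2$ of $\mathcal E''$ with probability at least $0.99$. The output then lies between $\mathcal E/4+3\xi/4$ and $2\mathcal E+2\xi$. By Lemma 3, it lies between $(\|\psi\|^2+\xi)/(8\ell)$ and $4K^2(\|\psi\|^2+\xi)$. We take $\Gamma=4K^2\ge8\ell$.

**Cost.** In a bucket $\beta$, the vectors with at most one excitation embed isometrically in $\mathbb C\oplus\bigoplus_{k\in\beta}\mathcal H_k$. Put $\alpha_k=u_{ck}^*u_{ik}$. Under this embedding, $\Pi_cW_c^{1/2}u_i=v_1\otimes\dots\otimes v_B$, where

$$v_\beta=\Big(\prod_{k\in\beta}\alpha_k,\ \ \Big(e^{-1/(2n_c)}\,(u_{ik}-\alpha_ku_{ck})\prod_{k'\in\beta\setminus\{k\}}\alpha_{k'}\Big)_{k\in\beta}\Big).$$

These vectors have at most $B+2d\sigma$ non-zero entries in total, and prefix and suffix products compute them in linear time. There are at most $Km$ pairs $(c,i)$ with $i\in I_c$, and $K,B\le\Lambda(L)^C$. Accumulating the sums in step 5 costs $O(rM)$ per pair. Gaussian entries are drawn when first needed and stored in search trees, which adds a logarithmic factor. This gives the stated cost. ∎

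## B The reference chain

We prove Proposition 1. Let $I$ be the label of the component of $q$ from which $X$ is drawn. Set $t_*=4\ell$ and $\tau=1/(256\ell)$.

### B.1 One round

Condition on the cube known at the start of the round, and discard the labels of probability zero. Given $I$, the coordinates of $X$ are still independent.

Let $\mathbb E_t$ denote expectation given $(Y_u)_{u\le t}$. By Bayes' formula, this conditioning reweights the law of $(I,X)$ by $e^{\langle Y_t,s\rangle}$. We use the standard filtering equation (see [12]). It states that $\widetilde{\mathsf B}_t=Y_t-\int_0^t\mathbb E_us\,du$ is a Brownian motion, and that every bounded function $\varphi$ of $(I,X)$ satisfies

$$d\,\mathbb E_t\varphi=\big\langle\mathbb E_t[\varphi s]-\mathbb E_t\varphi\;\mathbb E_ts,\ d\widetilde{\mathsf B}_t\big\rangle .$$

Define

$$R_t=\mathbb E_tR(X),\qquad \mathbb E'_t\varphi=\frac{\mathbb E_t[R(X)\varphi]}{R_t},\qquad \pi_i(t)=\mathbb P_t(I=i),\qquad a_i(t)=\mathbb E_t[s\mid I=i],$$

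and let $v_t=\mathbb E'_ts-\mathbb E_ts$. Then

$$dR_t=R_t\langle v_t,d\widetilde{\mathsf B}_t\rangle,\qquad d\pi_i=\pi_i\langle a_i-\mathbb E_ts,d\widetilde{\mathsf B}_t\rangle .\tag{4}$$

For $\varphi\ge0$ we have $\mathbb E'_t\varphi\le(2/\xi)\,\mathbb E_t\varphi\le e^\ell\,\mathbb E_t\varphi$.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2e^{-\ell}$, we have $\|v_t\|^2\le C_0\ell^3/t$ for all $t\in(0,t_*]$.*

*Proof.* Let $I'$ be an independent label with law $\pi(t)$. Then

$$v_t=\mathbb E'_t[s-a_I]+\mathbb E'_t[a_I-a_{I'}].$$

**1. Within a component.** Under $\mathbb E_t$ and given $I$, the signs $s_k$ are independent. For every $\theta\in\mathbb R^d$, Jensen's inequality and Hoeffding's lemma give

$$\langle\theta,\mathbb E'_t[s-a_I]\rangle\le\log\mathbb E'_te^{\langle\theta,s-a_I\rangle}\le\ell+\|\theta\|^2/2 .$$

Taking $\theta=\mathbb E'_t[s-a_I]$ shows that this vector has squared norm at most $2\ell$.

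**2. Between components.** By (4) and the parallelogram identity,

$$\Psi_{ij}(t)=\sqrt{\pi_i(t)\pi_j(t)}\,\exp\Big(\frac18\int_0^t\|a_i-a_j\|^2du\Big)$$

equals $\Psi_{ij}(0)$ times the stochastic exponential of $\int\langle\frac{a_i+a_j}2-\mathbb E_us,d\widetilde{\mathsf B}_u\rangle$. The integrand is bounded, so $\Psi=\sum_{ij}\Psi_{ij}$ is a non-negative martingale. Also $\Psi(0)\le m\le e^\ell$. By the maximal inequality, $\sup_t\Psi(t)\le e^{2\ell}$ with probability at least $1-e^{-\ell}$.

**3. From time integrals to single times.** If $\alpha=a_{ik}(0)$, $\alpha'=a_{jk}(0)$ and $y=Y_{t,k}$, then

$$a_{ik}(t)-a_{jk}(t)=\frac{\alpha-\alpha'}{(\cosh y+\alpha\sinh y)(\cosh y+\alpha'\sinh y)} .$$

The logarithm of each factor in the denominator is $1$-Lipschitz in $y$.

On an interval of length $2\tau$, a Brownian coordinate moves more than $1/4$ from its initial value with probability at most $2e^{-1/(64\tau)}=2e^{-4\ell}$. Take a union bound over the $d$ coordinates and the $1024\ell^2$ such intervals that start at multiples of $\tau$ below $t_*$. Since $\ell\ge6$, with probability at least $1-e^{-\ell}$ we have $\|Y_t-Y_u\|_\infty\le1$ for all $t,u\le t_*$ with $|t-u|\le\tau$. On this event,

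$$\int_0^t\|a_i-a_j\|^2du\ge e^{-4}\min(t,\tau)\,\|a_i(t)-a_j(t)\|^2 .$$

**4. Conclusion.** On both events, Jensen's inequality and the bound $\pi_i\pi_j\le\sqrt{\pi_i\pi_j}$ give

$$\exp\Big(\frac{\min(t,\tau)}{8e^4}\,\big\|\mathbb E'_t[a_I-a_{I'}]\big\|^2\Big)\le e^\ell\,\Psi(t)\le e^{3\ell}.$$

Since $\min(t,\tau)\ge t/(1024\ell^2)$ for $t\le t_*$, this and step 1 prove the lemma. ∎

### B.2 Proof of Proposition 1(a)

**Noisy observations.** Take $t_1=1/(8d\ell)$ and $t_{j+1}=\min\big(t_*,\,t_je^{1/(2C_0\ell^4)}\big)$. A round then has $O(\ell^5)$ steps. We always have $\|v_t\|^2\le4d$. On the event of Lemma 5, it follows that $\int_{t_j}^{t_{j+1}}\|v_t\|^2dt\le1/(2\ell)$ for every $j\ge0$.

By (4), $\log(R_{t_{j+1}}/R_{t_j})\le\int_{t_j}^{t_{j+1}}\langle v_t,d\widetilde{\mathsf B}_t\rangle$. By the exponential martingale inequality, the probability that this integral exceeds $1$ while its quadratic variation is at most $1/(2\ell)$ is at most $e^{-\ell}$. So $R_{t_{j+1}}>3R_{t_j}$ has probability at most $3e^{-\ell}$.

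**Revealing $s$.** This step multiplies $R$ by at most the inverse of the posterior probability of the value revealed. The vector $\mathrm{sign}(Y_{t_*})$ differs from $s$ with probability at most $de^{-t_*/2}\le e^{-\ell}$. By Markov's inequality, the posterior probability of $\mathrm{sign}(Y_{t_*})$ is below $1/2$ with probability at most $2e^{-\ell}$. Outside these two events, $R$ at most doubles.

**Revealing $X$.** Let $n\ge\sigma$, and let $g^\circ$ denote the average of a function $g$ over the dyadic cells of side $2^{-n}$. The Poincaré inequality and the $L^2$ Markov inequality for polynomials give

$$\|\phi_{ik}-\phi_{ik}^\circ\|\le\varepsilon:=C\sigma^22^{\sigma-n},$$

and hence $\|\phi_i-\phi_i^\circ\|\le d\varepsilon$. Both $f/S^2$ and $q$ are therefore within $2d\varepsilon$ in $L^1$ of functions that are constant on cells. So they are within $4d\varepsilon$ of their own averages. Since $R(\omega_{T-1})=\xi+f^\circ/(S^2q^\circ)$ and $f^\circ\le S^2q^\circ$,

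$$\mathbb E|R(X)-R(\omega_{T-1})|\le\|f-f^\circ\|_1/S^2+\|q-q^\circ\|_1\le8d\varepsilon .$$

Some $n=O(\sigma+\ell)$ makes this at most $\xi e^{-\ell}$. Since $R(\omega_{T-1})\ge\xi$, Markov's inequality completes the proof of (a). The total number of steps is $O(n\ell^5)$.

### B.3 Proof of Proposition 1(b) and (c)

Before the last step, the likelihood of a state $\omega$ is proportional to

$$h_\omega(x)=\mathbf 1_{\text{current cube}}(x)\,e^{\langle Y_t,s(x)\rangle}.$$

This is a product of univariate step functions with at most three breakpoints each. The posterior is thus a mixture of $m$ product laws, described by $O(md)$ integrals of piecewise polynomials.

To make a transition, draw $(I,s)$ from the posterior and then draw the next observation given $s$. In the last step, each coordinate has a density proportional to the squared modulus of a polynomial of degree less than $\sigma$ on an interval. The Legendre expansion shows that such a function is at most $\sigma^2$ times its mean. Rejection from the uniform law therefore takes an expected $\sigma^2$ trials. This proves (b).

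For (c), take

$$\psi_\omega=\frac{\sum_ib_i\otimes\sqrt{h_\omega}\,\phi_i}{S\,(\int qh_\omega)^{1/2}} .$$

Then $R(\omega)=\xi+\|\psi_\omega\|^2$. By the Cauchy–Schwarz inequality, the norms of the $m$ terms sum to at most one. Normalize their factors, giving coefficient zero and arbitrary factors to the terms that vanish.

It remains to find sparse coordinates. Consider the functions that are polynomials of degree less than $\sigma$ on each dyadic interval of length $2^{-n}$. This space has an orthonormal multiwavelet basis [3], obtained by Gram–Schmidt orthogonalization. The basis consists of $\sigma$ polynomials and of $\sigma$ functions for each dyadic interval longer than $2^{-n}$. The latter are supported on that interval and are orthogonal to the polynomials of degree less than $\sigma$.

A factor of $\sqrt{h_\omega}\phi_i$ has at most $\sigma+3$ breakpoints. Its coefficients vanish on every interval whose interior contains none of them. So it has at most $\sigma(1+n(\sigma+3))$ non-zero coordinates, each of which is an integral of a piecewise polynomial. ∎

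## C The particle system

Let $\zeta=3e^{-\ell}$. By Theorem 1 and Proposition 1(c), each median $\widehat R^a$ is within a factor $\Gamma$ of $R(\omega^a)$ with conditional probability at least $1-\zeta$. Clipping to $[\xi,2]$ preserves this. For $\epsilon\in(0,1)$, set

$$P=\big\lceil72\,\Gamma^4T^2\epsilon^{-2}\log(2/\zeta)\big\rceil,\qquad\zeta'=T\zeta\Big(P+1+\frac{8T}{\epsilon\xi}\Big).$$

**Lemma 6.** *The output $(U,x)$ of* Run *satisfies the following.*

*(a) $\mathbb E[U\varphi(x)]=\int\varphi Rq$ for every $\varphi\ge0$.*

*(b) $\mathbb P(|U-R_0|>\epsilon R_0)\le\zeta'$.*

*(c) $\mathbb E[U\mathbf 1_{U>2R_0}]\le8R_0\zeta'/\xi^2$.*

*Proof.* Let $(\omega_j^a,w_j^a)$ be the particles after $j$ steps, and let $U_j=\sum_aw_j^aR(\omega_j^a)$. Whatever the values of the estimates, the children of particle $a$ have expected total weight $w_j^a$. By induction,

$$\mathbb E\sum_aw_j^a\varphi(\omega_j^a)=\mathbb E\varphi(\omega_j)\quad\text{for all }\varphi\ge0.\tag{5}$$

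This gives (a). For the same reason, $(U_j)$ is a martingale with $U_0=R_0$ and $U_T=U$.

Condition on the past and on the estimates made at step $j$. Then $U_{j+1}$ is an average of $P$ i.i.d. terms

$$H\,R(\text{child})/\widehat R^{\text{parent}},$$

of mean $U_j$. Call a transition *bad* if it more than triples $R$. Let $\beta$ be the contribution of the bad transitions to $U_{j+1}$, and let $\bar\beta$ be its conditional mean. By (5) and Proposition 1(a), $\mathbb E\beta=\mathbb E\bar\beta\le2\zeta$. Hence $\beta+\bar\beta\le\epsilon R_0/(2T)$, except with probability $8T\zeta/(\epsilon\xi)$.

Except with probability $P\zeta$, all the estimates are within a factor $\Gamma$. In that case $H\le\Gamma U_j$, and the terms from transitions that are not bad lie in $[0,3\Gamma^2U_j]$. By Hoeffding's inequality, $U_{j+1}-\beta$ is then within $\epsilon U_j/(4T)$ of $U_j-\bar\beta$, except with probability $\zeta$.

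Outside these exceptions, $U_j\le2R_0$ implies $|U_{j+1}-U_j|\le\epsilon R_0/T$. Let $j_*$ be the first $j$ such that $|U_j-R_0|>\epsilon jR_0/T$. We have shown that $\mathbb P(j_*\le T)\le\zeta'$, which gives (b).

Both $R$ and $\widehat R$ take values in $[\xi,2]$, so we always have $U_{j+1}\le4U_j/\xi^2$. Also $U_{j_*-1}\le2R_0$. Optional stopping gives

$$\mathbb E[U\mathbf 1_{U>2R_0}]\le\mathbb E[U_T\mathbf 1_{j_*\le T}]=\mathbb E[U_{j_*}\mathbf 1_{j_*\le T}]\le8R_0\zeta'/\xi^2 .\qquad∎$$

**Choice of parameters.** For Theorem 2, take $\epsilon=1/2$ and $\xi=\delta/(4\bar\kappa)$. For Theorem 3, these two numbers are given. In both cases take $\ell=\lceil C_2L\rceil$.

The calls to Theorem 1 have sparsity $(\sigma\ell)^{O(1)}$, so their logarithmic parameter is $O(L+\log\ell)$. It follows that $\zeta'\le e^{-\ell}\ell^{O(1)}e^{O(L)}$. A large absolute constant $C_2$ therefore gives $\zeta'\le\delta\xi^2/32$.

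With this choice, $\Gamma$, $T$ and $\epsilon^2P$ are at most $(\sigma\Lambda(L))^C$. One run makes $PT$ transitions and $O(PT\ell)$ calls to Algorithm 1. This gives the costs stated in both theorems.

**Proof of Theorem 3.** Since $S^2R_0=Z+\xi S^2$, the theorem follows from Lemma 6(a) and (b). ∎

**Proof of Theorem 2.** By Lemma 6(b), $\overline U\in[2R_0,6R_0]$ except with probability $\delta/4$. Fix such a value. In one attempt, the output has the sub-probability law

$$\varphi\mapsto\mathbb E\big[\min(U,\overline U)\,\varphi(x)\big]\big/\,\overline U .$$

By Lemma 6(a), this law is dominated by $Rq/\overline U$. By Lemma 6(c), it misses at most a fraction $8\zeta'/\xi^2\le\delta/4$ of the mass of $Rq/\overline U$. An accepted point is thus within $\delta/4$ of $Rq/R_0$ in total variation, and $Rq/R_0$ is within $\xi\kappa\le\delta/4$ of $p$.

An attempt succeeds with probability at least $\frac16\cdot\frac34=\frac18$. So all attempts fail with probability at most $\delta/4$. The four errors sum to $\delta$. ∎

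## D Gaussian features and lower bounds

### D.1 Proof of Corollary 1

**Stability.** Replace every factor by a unit vector at $L^2$ distance at most $\varepsilon=\delta/(4d\sqrt{\bar\kappa})$. Then $\psi$ moves by at most $Sd\varepsilon\le\delta\|\psi\|/4$. Hence $\kappa$ at most doubles, and $\psi/\|\psi\|$ moves by at most $\delta/2$. By the Cauchy–Schwarz inequality, $p$ moves by at most $\delta/2$ in total variation. It suffices to find such approximations that satisfy Assumption 1 with $\sigma=O(L)$, and to apply Theorem 2 with error $\delta/2$.

**Truncation.** If $Q=\mathbb R^d$, restrict to a box that contains the centers with a margin of $\sqrt{C\log(1/\varepsilon)/\eta_{\min}}$. Each normalized factor moves by at most $\varepsilon/2$.

**Approximation.** After rescaling, a factor is proportional to $e^{-V}$ on $[0,1]$, where $V$ is a convex quadratic whose minimum on $[0,1]$ is zero. We have $|V'|\le D'$ for some $D'\ge2$ with $\log D'=O(L)$. In particular, $\|e^{-V}\|^2\ge e^{-2}/D'$.

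Let $\theta$ be a positive integer and $\sigma=16\theta$. Shrink the interval $\{V\le\theta\}$ until its endpoints are multiples of $2^{-\sigma}$. On the resulting interval, replace $e^{-V}$ by $\sum_{j<8\theta}(-V)^j/j!$, whose error is at most $\theta^{8\theta}/(8\theta)!\le e^{-\theta}$. Elsewhere, replace it by zero. The squared $L^2$ error is at most $e^{-2\theta}+2^{1-\sigma}$. After normalization, the error is at most $\varepsilon/2$ for some $\theta=O(L)$. ∎

### D.2 Proof of Proposition 2

**(a)** Take $\eta_{ik}=1$, with half of the coefficients equal to $1$ and the other half equal to $-1$. Let the matrix of centers be zero except for one entry $\pm t$, where $t$ is a large constant multiple of $\sqrt{\log d}$. If this entry is in column $k$, then

$$f(x)\propto\big(e^{-\|x\mp te_k\|^2}-e^{-\|x\|^2}\big)^2 .$$

This model has $\kappa\le m^2$, and it gives probability at least $0.49$ to the event $\|x\mp te_k\|_\infty<t/2$. These $2d$ events are disjoint.

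Suppose that the expected number of reads is at most $N$ on each such input. Stopping the algorithm after $20N$ reads adds at most $0.05$ to its error. Until it reads the non-zero entry, it behaves as it does on the zero matrix. Averaging over the position and sign of this entry gives

$$0.49-0.1-0.05\le\frac{20N}{md}+\frac1{2d}.$$

Since $d\ge2$, we obtain $N\ge md/250$.

**(b)** Let $e_0$ and $e_1$ be the normalized indicators of the two halves of $[0,1)$. Given two sets $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$ of size $n$, let

$$g=\sum_{x\in\mathcal X}\bigotimes_k\big(e_0+(1-x_k)e_1\big),\qquad h=\sum_{y\in\mathcal Y}\bigotimes_ke_{y_k}.$$

Then $\|g+h\|^2-\|g\|^2-\|h\|^2$ is twice the number of orthogonal pairs. The three models $(g+h)^2$, $g^2$ and $h^2$ have non-negative terms, so each has $\kappa\le m\le2n$. Their integrals are at most $4n^22^d$. Estimating them to relative error $\epsilon=2^{-d}/(16n^2)$ therefore decides whether an orthogonal pair exists. For $d=\lceil\log^2n\rceil$, both $d$ and $\log(1/\epsilon)$ are polylogarithmic in $n$, which contradicts the assumption. ∎
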